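# Blind One-bit Compressed Sensing on Smooth Manifolds: The Minimax Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of $n$ signals drawn independently from an unknown, roughly uniform distribution on an unknown $d$-dimensional $C^\alpha$-manifold in $\mathbb R^D$, $\alpha>1$. Each signal is seen through its own $m\le D$ dithered Gaussian one-bit measurements, and no unquantized data are available. For fixed $d$, $\alpha$ and a fixed, sufficiently large regularity bound, and for $D\ge d+3$, we show that the minimax error is of order $\min\{1,\,1/m+(D/nm)^{\alpha/(\alpha+d)}\}$, without logarithmic factors. It is attained in polynomial time, even under random bit flips at a rate up to $1/8$ and small Gaussian noise. The method builds a multi-resolution approximation of the manifold from the bits. The number of signals used for this is optimal up to logarithmic factors for every $m\ge1$.**

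## I. Introduction

We consider signals $x_1,\dots,x_n$ drawn independently from a probability measure $\mu$ on a $d$-dimensional $C^\alpha$-manifold $\mathcal M$ in the unit ball of $\mathbb R^D$. Neither $\mu$ nor $\mathcal M$ is known. We observe $(A_i,\tau_i,y_i)$, $i\le n$, where

$$y_i=\varepsilon_i\odot\operatorname{sign}(A_ix_i+\nu_i+\tau_i)\in\{-1,1\}^m.\tag{1}$$

Here $A_i\in\mathbb R^{m\times D}$ is standard Gaussian, the dither $\tau_i$ is uniform on $[-\lambda,\lambda]^m$, and $\nu_i\sim N(0,\sigma^2\mathrm{Id})$ is noise. The signs $\varepsilon_i$ flip each bit independently with probability $\beta\le1/8$. All these variables are independent.

Dirksen, Iwen, Krause-Solberg and Maly [1] recover a signal on $\mathcal M$ from one-bit measurements when a Geometric Multi Resolution Analysis (GMRA) [4] of $\mathcal M$ is given; see also [2], [3]. A GMRA is normally computed from unquantized samples [5], which a one-bit sensor does not produce. This note determines what it costs to do without them. Following [6], we call this the blind problem.

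Suppose that $m\le D$, that $\sigma\le1/m$, and that $\mu$ belongs to the class in Definition II.1. We show that the optimal mean recovery error is of order

$$\mathcal E=\min\Big\{1,\ \frac1m+\Big(\frac{D}{nm}\Big)^{\frac{\alpha}{\alpha+d}}\Big\}\tag{2}$$

and that it is attained in polynomial time (Theorems III.8 and IV.1). The term $1/m$ is present even if $\mathcal M$ is known. Thus about $Dm^{d/\alpha}$ quantized signals are necessary and sufficient to replace exact knowledge of the manifold.

We also determine how well $\mathcal M$ itself can be learned, for every $m\ge 1$ and small noise (Theorems III.6 and IV.3). Up to logarithmic factors, and as long as it is small, the optimal Hausdorff error is

$$n^{-\frac\alpha d}+\Big(\frac D{nm}\Big)^{\frac\alpha{\alpha+d}}+\Big(\frac D{nm^2}\Big)^{\frac\alpha{2\alpha+d}}+\Big(\frac D{nm^{d+1}}\Big)^{\frac\alpha{2\alpha+2d-1}}.$$

In these statements $d$, $\alpha$, $\lambda$ and the regularity bound $K$ are fixed, and the constants grow rapidly with $d$. The lower bounds require $D\ge d+3$ and $K$ large enough.

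The closest earlier work is by Tachella and Jacques [7]. They assume that all sign patterns of a set of box dimension below $k$ are observed under $G$ Gaussian matrices. They identify the set with error $(k+D/G)/m$, up to a logarithm. Their model needs neither smoothness nor a separate matrix for each signal. However, their bound does not fall below $k/m$, and their learning algorithm is evaluated only empirically. Sharp rates for learning a linear subspace from binary labels appear in [8]. For $m=1$, model (1) is a random coefficients binary choice model, which is studied in [9] for full-dimensional densities. Manifold estimation from unquantized samples is treated in [10], [11], [12], and from statistical queries in [13].

We borrow local polynomial fitting from [12], bump constructions from [10], [11], and the idea of deconvolving kernels from [14]. Our spectral initialization is a form of principal Hessian directions [17]. The bound $1/m$ is the cell counting argument of [16].

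## II. Preliminaries

We begin with notation. Fix $d\in\mathbb N$, $\alpha>1$, $K\ge1$ and $\lambda\ge5$, and set

$$k=\lceil\alpha\rceil-1,\qquad r=2\lceil\alpha\rceil,\qquad N=r+2d.$$

Constants $c,C$, and those implicit in $\lesssim$, $\simeq$ and $O(\cdot)$, depend only on $d,\alpha,K,\lambda$. The algorithms know these four parameters, but not $\sigma$ or $\beta$. Polynomial time means $O((nmD)^C)$ operations on real numbers.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal B(z,\rho)$ for a closed ball, and $\mathbb P_T$ for the projection onto $T$. The Hamming and Hausdorff distances are $d_H$ and $\operatorname{Haus}$. The norm $\|f\|_{C^\alpha}$ bounds the derivatives of $f$ of orders $0,\dots,k$ and the $(\alpha-k)$-Hölder constant of the last one.

**Definition II.1.** *The class $\mathfrak P$ consists of all probability measures $\mu$ on $\mathbb R^D$ whose support $\mathcal M\subset\mathcal B(0,1)$ satisfies the following at every $x\in\mathcal M$.*

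(1) ***Smoothness:*** *There are a $d$-dimensional subspace $T_x$ and a map $f_x:T_x\cap\mathcal B(0,1/K)\to T_x^\perp$ with $f_x(0)=0$, $f_x'(0)=0$ and $\|f_x\|_{C^\alpha}\le K$, such that $\mathcal M$ coincides with $\{x+v+f_x(v)\}$ inside $\mathcal B(x,1/K)$.*

(2) ***Mass:*** *$\rho^d/K\le\mu(\mathcal B(x,\rho))\le K\rho^d$ for $0<\rho\le1$.*

We call a finite set $Z$ *$s$-thin* if $|Z\cap\mathcal B(x,\rho)|\lesssim(\rho/s)^d$ for all $x$ and all $\rho\ge s$. Summing over dyadic shells gives, for all points and all $s$-thin sets,

$$\int\Big(1+\frac{\|x-z\|}{\rho}\Big)^{-d-1}d\mu(x)\lesssim\rho^d,\qquad\sum_{z\in Z}\Big(1+\frac{\|x-z\|}s\Big)^{-d-1}\lesssim1.\tag{3}$$

**Lemma II.2.** *There is a constant $r_0>0$ such that the following holds. Let $x\in\mathcal M$ and $\|\mathbb P_T-\mathbb P_{T_x}\|\le1/4$. Then some $f:T\cap\mathcal B(0,r_0)\to T^\perp$ with $\|f\|_{C^\alpha}\lesssim1$ satisfies*

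$$\mathcal M\cap\mathcal B(x,r_0)\subset\{x+v+f(v)\}\subset\mathcal M.$$

*Proof:* Choose $r_0\le1/(3K)$ so that $f_x$ is $\frac14$-Lipschitz on $\mathcal B(0,2r_0)$. The singular values of $\mathbb P_T:T_x\to T$ are at least $3/4$. Hence $v\mapsto\mathbb P_T(v+f_x(v))$ is injective on this ball, and its image contains $T\cap\mathcal B(0,r_0)$. Its inverse is $2$-Lipschitz and, by the inverse function theorem in dimension $d$, has bounded $C^\alpha$-norm. Compose this inverse with $v\mapsto\mathbb P_{T^\perp}(v+f_x(v))$. ■

We will use the following mean estimator of Hopkins.

**Theorem II.3** ([15, Theorem 1.2])**.** *Let $t\ge1$ and $n\ge Ct$. Given $n$ independent copies of a random vector with covariance $\Sigma$, one can estimate its mean in polynomial time with error at most $C\sqrt{(\operatorname{tr}\Sigma+t\|\Sigma\|)/n}$, with probability at least $1-e^{-t}$. Here $C$ is absolute.*

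Finally, $H$ denotes entropy and $I$ mutual information. If $v$ is uniform on a finite set $\mathcal V$, then by Fano's inequality any estimate of $v$ based on $Y$ is wrong with probability at least $1-(I(v;Y)+\log2)/\log|\mathcal V|$.

## III. Main Results

With unquantized samples one could fit polynomial patches to $\mathcal M$ by weighted least squares. This uses the data only through weighted polynomial moments of $\mu$, and any nonnegative, well localized weight will do. We show that such moments have exactly unbiased one-bit estimators. We evaluate them on a grid along the current approximation of $\mathcal M$, and refine the grid as the approximation improves.

A *measurement* of $x\in\mathcal B(0,1)$ is a single row $(a,\tau,y)$ of (1). We write $\tau_z=\langle a,z\rangle+\tau$. A scalar or $\mathbb R^D$-valued polynomial $P$ on $\mathbb R^D$ is *admissible* if it has degree at most $r$, satisfies $\|P\|\lesssim1$ on $\mathcal B(0,1)$, and each $\langle P,v\rangle$ depends on at most $d+1$ linear forms. In this case $\|P(u)\|\lesssim(1+\|u\|)^r$.

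**Lemma III.1.** *Let $z\in\mathcal B(0,2)$, $0<s\le1$ and $\sigma\le s$, and write $u=(x-z)/s$. There is a function $\psi_z$ with*

$$0\le\psi_z(x)\lesssim(1+\|u\|)^{-N-1},\qquad\psi_z(x)\gtrsim1\ \text{ if }\|u\|\le2d,\tag{4}$$

*such that the following holds. For every admissible $P$, one can compute from one measurement a statistic $\xi_z[P]$ satisfying*

$$\mathbb E(\xi_z[P]\mid x)=\psi_z(x)P(u),\qquad\mathbb E(\langle\xi_z[P],v\rangle^2\mid x)\lesssim\|v\|^2/s.$$

*Proof:* Let $b$ be the density of the mean of $N+4$ independent uniform variables on $[-1,1]$. It is an even $C^{N+2}$-spline supported in $[-1,1]$. Since $N$ is even, its Fourier transform satisfies $0\le\hat b(\zeta)\lesssim(1+|\zeta|)^{-N-4}$. For $0\le j\le r+1$ put

$$\phi_j=(-1)^{N/2}b^{(N+1-j)}.$$

Then $\phi_j=\phi_{j+1}'$, the function $\phi_1$ is even, and $\hat\phi_1(\zeta)=\zeta^N\hat b(\zeta)$.

Choose a unit vector $e$ with $z\in\mathbb Re$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^D$. Let $w(a)$ be the product of $b(\langle a,e\rangle)$ and the standard Gaussian density on $e^\perp$. With $P_j$ the homogeneous part of $P$ of degree $j$, define

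$$\xi_z[P]=-\frac{\lambda y}s\sum_{j=0}^r\frac{P_j(\nabla)w(a)}{\varphi(a)}\,\phi_j(\tau_z/s).$$

This is linear in $P$, so we may assume that $P$ is scalar.

The statistic vanishes unless $|\langle a,e\rangle|\le1$ and $|\tau_z|\le1$, which forces $|\tau|\le3$. We may therefore integrate $\tau$ over all of $\mathbb R$ with weight $1/(2\lambda)$. For real $\zeta$,

$$\int\phi_j(t/s)\operatorname{sign}(\zeta+t)\,dt=-2s\,\phi_{j+1}(-\zeta/s).$$

Given $x$ and $\nu$, the mean of the $j$-th term is thus $1-2\beta$ times

$$\int P_j(\nabla)w(a)\,\phi_{j+1}\Big(-\langle a,u\rangle-\frac\nu s\Big)da=P_j(u)\int w(a)\,\phi_1\Big(\langle a,u\rangle+\frac\nu s\Big)da,$$

where we integrated by parts $j$ times. The last integral does not depend on $j$. Averaging over $\nu$ and using Fourier inversion, we obtain the stated mean with

$$\psi_z(x)=\frac{1-2\beta}{2\pi}\int\zeta^N\hat b(\zeta)\,e^{-\zeta^2\sigma^2/(2s^2)}\,\hat w(\zeta u)\,d\zeta.$$

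The integrand is nonnegative. Restricting it to $|\zeta|\le1/(2d)$ gives the lower bound in (4). The upper bound follows from the decay of $\hat b$ if $\|u\|\le1$, and from $\hat w(v)\lesssim(1+\|v\|)^{-N-4}$ otherwise.

Finally, $P_j(\nabla)w/\varphi$ depends on at most $d+2$ orthonormal coordinates of $a$ and is bounded by a fixed polynomial in them. Given $a$, the event $|\tau_z|\le s$ has probability at most $s/\lambda$. This proves the second moment bound. ■

Signals far from $z$ hardly affect the mean of $\xi_z[P]$, but they contribute fully to its variance. We use other bits of the same signal to discard them.

Say that a measurement *separates* $x$ and $z\in\mathcal B(0,2)$ if $\operatorname{sign}(\tau_x+\nu)\ne\operatorname{sign}(\tau_z)$. Let $\pi(x,z)$ be the probability of this event. For $0<\rho\le\|x-z\|/8$ we have

$$\Pr(\text{separation and }|\tau_z|\le\rho)\ge0.4\rho/\lambda.\tag{5}$$

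Indeed, the events $|\langle a,x-z\rangle+\nu|\ge\rho$ and $|\langle a,z\rangle|\le\lambda-1$ have probabilities at least $0.9$ and $0.95$. When both occur, the event in (5) has conditional probability $\rho/(2\lambda)$. Combining (5) with the bound $\pi(x,z)\le\mathbb E|\langle a,x-z\rangle+\nu|/(2\lambda)$ gives

$$\frac{\|x-z\|}{20\lambda}\le\pi(x,z)\le\frac{\|x-z\|+\sigma}{2\lambda}.\tag{6}$$

**Lemma III.2.** *Let $z,s$ be as in Lemma III.1 and let $0\le q\le1/s$. From $q$ measurements of $x$ one can compute $\Gamma_z\in\{0,1\}$ such that $W_z(x)=\Pr(\Gamma_z=1\mid x)$ satisfies*

$$W_z(x)\lesssim e^{-cq\|x-z\|},\qquad W_z(x)\ge\tfrac12\ \text{ if }\|x-z\|\le2ds.$$

*Proof:* If $q=0$, set $\Gamma_z=1$. Otherwise let $U_\rho$ count the measurements with $|\tau_z|\le\rho$ and $y\ne\operatorname{sign}(\tau_z)$. Set $\Gamma_z=1$ exactly when $U_\rho\le q\rho/(4\lambda)+C_1$ for all powers of two $\rho\in[1/q,1]$.

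If $\|x-z\|\le2ds$, then by (6) the binomial variable $U_\rho$ has mean at most $q\rho/(8\lambda)+d$. Markov's inequality for $2^{U_\rho}$ shows that the test at scale $\rho$ fails with probability at most $2^{-C_1}e^{d-q\rho/(25\lambda)}$. These bounds sum to at most $1/2$ if $C_1$ is large.

For the upper bound we may assume $q\|x-z\|\ge16$. Then the largest power of two $\rho\le\|x-z\|/8$ is tested, and $\mathbb EU_\rho\ge q\rho/(3\lambda)$ by (5). Markov's inequality for $e^{-U_\rho/4}$ gives $W_z(x)\le e^{C_1/4-q\rho/(100\lambda)}$. ■

Together, the two lemmas give our moment estimator.

**Proposition III.3.** *Let $\max\{\sigma,\min(h,1/m)\}\le s\le h\le1$, where $h>0$. Let $Z\subset\mathcal B(0,2)$ be $s$-thin with $|Z|\lesssim(h/s)^d$. There are functions $\kappa_z$ obeying the bounds (4) such that the following holds. For admissible $(P_z)_{z\in Z}$, $0<\epsilon\le1$ and $t\ge1$, the moment*

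$$\int\sum_{z\in Z}\kappa_z(x)P_z\Big(\frac{x-z}s\Big)d\mu(x)\tag{7}$$

*can be estimated with error at most $\epsilon h^d$, with probability at least $1-e^{-t}$, from*

$$\frac{C}{\epsilon^2h^d\min(1,ms)^{d+1}}\Big(\frac D{\max(1,ms)}+t\Big)\tag{8}$$

*signals. The running time is polynomial in the size of the data and in $|Z|$.*

*Proof:* Let $q=\min(m,\lfloor1/s\rfloor)$, so that $sq\simeq\min(1,ms)$. From the measurements of each signal form $\lfloor m/q\rfloor\simeq\max(1,ms)$ disjoint blocks of size $q$. In each block, compute $\Gamma_z$ from the first $\lfloor q/2\rfloor$ measurements, and let $\bar\xi_z$ be the average of $\xi_z[P_z]$ over the others. Put

$$S=\sum_{z\in Z}\Gamma_z\bar\xi_z,\qquad\kappa_z=W_z\psi_z.$$

Given $x$, the variables $\Gamma_z$ and $\bar\xi_z$ are independent. Hence $\mathbb E(S\mid x)$ is the integrand in (7). By (3) and (4), its norm is $O(1)$ and has integral $O(|Z|s^d)$. Therefore $\mathbb E\|\mathbb E(S\mid x)\|^2\lesssim h^d$.

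For a unit vector $v$ we have $\mathbb E(\langle\bar\xi_z,v\rangle^2\mid x)\lesssim1+1/(sq)\lesssim1/(sq)$. Minkowski's inequality now yields

$$\mathbb E(\langle S,v\rangle^2\mid x)\lesssim\frac1{sq}\Big(\sum_{z\in Z}e^{-cq\|x-z\|}\Big)^2.$$

This includes $q=1$, because $\|x-z\|\le3$. The sum is bounded: either $ms\ge1$ and (3) applies, or $s=h$ and $|Z|\lesssim1$. By (3), its integral is $O(|Z|q^{-d})$. Thus $\mathbb E\langle S,v\rangle^2\lesssim V:=h^d(sq)^{-d-1}$.

Average $S$ over the blocks of one signal, which are independent given $x$. By the law of total covariance, the covariance $\Sigma$ of this average satisfies

$$\|\Sigma\|\lesssim V,\qquad\operatorname{tr}\Sigma\lesssim h^d+\frac{DV}{\max(1,ms)}.$$

Theorem II.3 completes the proof. ■

Next we need coordinates on $\mathcal M$. Let $r_1=r_0/2$. For small $h_0>0$ let $Q_0=[-h_0/2,h_0/2]^d$. A *chart* is a pair $(c,\Phi)$, with $c\in\mathbb R^D$, $\Phi\in\mathbb R^{d\times D}$ and $\Phi\Phi^T=\mathrm{Id}_d$, for which there is a map $f:\mathbb R^d\cap\mathcal B(0,r_1)\to\ker\Phi$ with the following properties:

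- The image of $F(\theta)=c+\Phi^T\theta+f(\theta)$ lies in $\mathcal M$ and contains $\mathcal M\cap\mathcal B(c,r_1)$.
- $\|f\|_{C^\alpha}\le C$, with $C$ independent of $h_0$.
- $\|f\|\le h_0$ and $\|f'\|\le1$ on $Q_0$.

**Lemma III.4.** *For every sufficiently small $h_0$ there is a $C'$, depending also on $h_0$, such that the following holds if $\sigma\le1/C'$ and $t\ge1$. From $C'(D/m+t)$ signals one can compute in polynomial time at most $C'$ pairs $(c,\Phi)$. With probability at least $1-e^{-t}$, they are charts and the sets $F(Q_0)$ cover $\mathcal M$.*

*Proof:* We use small constants $\eta$, $h$ and $\epsilon$, chosen in this order after $h_0$.

*Step 1: a subspace close to $\mathcal M$.* Take $n'$ signals, and let $\hat\Sigma$ be the average of $-y\operatorname{sign}(\tau)(aa^T-\mathrm{Id})$ over their $n'm$ measurements. We have

$$\mathbb E(-y\operatorname{sign}\tau\mid a,\nu,x)=(1-2\beta)\big(\min\{|\langle a,x\rangle+\nu|/\lambda,1\}-1\big).$$

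By rotation invariance, the mean of $\hat\Sigma$ given the signals is within $O(\sigma)$ of

$$\Sigma=\frac{1-2\beta}{n'}\sum_i\Psi(\|x_i\|)\frac{x_ix_i^T}{\|x_i\|^2},\qquad\Psi(\rho)=\mathbb E\,(g^2-1)\min\{\rho|g|/\lambda,1\},$$

where $g\sim N(0,1)$. The number $\Psi(\rho)$ is the covariance of two nonconstant nondecreasing functions of $|g|$, so it is positive. Moreover, $\Psi(\rho)/\rho$ is continuous and has a positive limit at $0$. Hence $\operatorname{tr}\Sigma\lesssim1$ and $\Sigma\succeq(c/n')\sum_ix_ix_i^T$.

Let $n'$ be a large multiple of $D/m+t$ and let $\sigma$ be small. Then the following two statements hold with probability at least $1-e^{-t}/2$.

- $\|\hat\Sigma-\Sigma\|\le\epsilon$. This follows from Bernstein's inequality for subexponential variables, applied conditionally on the signals on a $\frac14$-net of the sphere.
- Each ball $\mathcal B(x,h/4)$, $x\in\mathcal M$, contains at least $ch^dn'$ signals. This follows from Chernoff's bound on an $h/8$-net of $\mathcal M$.

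Let $E$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\epsilon$. Then $\dim E\lesssim1/\epsilon$, and we abort if this bound fails. Also $\langle\Sigma v,v\rangle\le3\epsilon$ for all unit $v\perp E$. If some $x\in\mathcal M$ had $\operatorname{dist}(x,E)>h/2$, the direction $v$ of $x-\mathbb P_Ex$ would give $\langle\Sigma v,v\rangle\gtrsim h^{d+2}$. For small $\epsilon$ this is impossible.

*Step 2: a finite set close to $\mathcal M$.* Take an $h/2$-net of $E\cap\mathcal B(0,1)$. Every point of $\mathcal M$ is within $h$ of it. For each net point $z$, estimate $\int\kappa_z\,d\mu$ from fresh signals, using Proposition III.3 with $Z=\{z\}$ and $s=h$. By (3) and (4), this integral is at least $c_1h^d$ if $\operatorname{dist}(z,\mathcal M)\le h$. It is $O(h^{d+1}/\eta)$ if $\operatorname{dist}(z,\mathcal M)>\eta$. Estimate it with error $c_1h^d/4$, and keep $z$ if the estimate exceeds $c_1h^d/2$. For small $h$, this gives a set $\mathcal C$ of bounded size with $\operatorname{Haus}(\mathcal C,\mathcal M)\le\eta$, with probability at least $1-e^{-t}/2$.

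*Step 3: directions.* For $c\in\mathcal C$, choose $c^1,\dots,c^d\in\mathcal C\cap\mathcal B(c,\sqrt\eta)$ maximizing the volume spanned by the vectors $c^i-c$. Let the rows of $\Phi$ be an orthonormal basis of their span $T$. Take $x\in\mathcal M$ within $\eta$ of $c$. Below, $o(\cdot)$ refers to $\eta\to0$ and is uniform in $\mu$ and $D$.

By smoothness, every $c^i-c$ is within $o(\sqrt\eta)$ of $T_x$. For every unit $v\in T_x$, the set $\mathcal C$ has a point within $o(\sqrt\eta)$ of $c+\sqrt\eta\,v/2$. So the maximal volume is $\gtrsim\eta^{d/2}$, and the matrix $(c^i-c)_i$ has least singular value $\gtrsim\sqrt\eta$. It follows that $\|\mathbb P_T-\mathbb P_{T_x}\|=o(1)$.

Lemma II.2 now provides $f$. At the parameter of $x$, which has norm at most $\eta$, both $f$ and $f'$ are $o(1)$. By Hölder continuity, $\|f'\|\le1/(2\sqrt d)$ on $Q_0$ when $h_0$ and $\eta$ are small, and then $\|f\|\le h_0$ there. Finally, $F(Q_0)\supset\mathcal M\cap\mathcal B(c,\eta)$, and these sets cover $\mathcal M$. ■

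We now describe one refinement step in a fixed chart. Put $\theta(x)=\Phi(x-c)$ and $\Pi=\mathrm{Id}-\Phi^T\Phi$. Let $Q\subset Q_0$ be a cube with side $h$ and center $\theta_Q$. For multi-indices $|\gamma|\le k$ let $e_\gamma(\theta)=((\theta-\theta_Q)/h)^\gamma$.

Suppose we are given $s\le h$ and a polynomial $g:\mathbb R^d\to\ker\Phi$ of degree at most $k$. Divide $Q$ into $\lceil h/s\rceil^d$ equal cubes. Let $Z$ be the image of their centers under $\theta\mapsto c+\Phi^T\theta+g(\theta)$, and set $\omega=\sum_{z\in Z}\kappa_z$. With $e_\gamma$ evaluated at $\theta(x)$, define

$$M_{\gamma\gamma'}=\int\omega\,e_\gamma e_{\gamma'}\,d\mu,\qquad B_\gamma=\int\omega\,e_\gamma\,\frac{\Pi(x-c)-g(\theta(x))}s\,d\mu.$$

Given estimates $\hat M,\hat B$ of these moments, the refined polynomial is

$$g_Q=g+s\sum_\gamma e_\gamma\,\Pi(\hat M^{-1}\hat B)_\gamma.\tag{9}$$

**Lemma III.5.** *There exist constants $c_0,C_0$ such that the following holds for all sufficiently small $h_0$. Suppose that $\max\{\sigma,h^\alpha,\min(h,1/m)\}\le s\le h$ and $\sup_Q\|g-f\|\le s$. Then Proposition III.3 applies to all $M_{\gamma\gamma'}$ and $B_\gamma$. If each of them is estimated with error at most $c_0h^{d+\alpha}/s$, then*

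$$\sup_Q\|g_Q-f\|\le C_0h^\alpha.$$

*Proof:* Let $f_Q$ be the Taylor polynomial of $f$ of degree $k$ at $\theta_Q$. On $Q$ we have $\|f-f_Q\|\lesssim h^\alpha\le s$. By equivalence of norms on polynomials, applied to each scalar component,

$$f_Q-g=s\sum_\gamma e_\gamma\Delta_\gamma\quad\text{with}\quad\|\Delta_\gamma\|\lesssim1.\tag{10}$$

The set $Z$ lies within $s$ of $\mathcal M$. It is $s$-thin because it projects onto a grid of mesh at least $s/2$. If $z\in Z$ has parameter $\theta$, then at $x=z+su$ the fraction in $B_\gamma$ equals

$$\Pi u-\big(g(\theta+s\Phi u)-g(\theta)\big)/s.$$

By (10) and $s\le h$, this expression and the $e_\gamma$ are bounded for $\|u\|\le1$. Hence all the polynomials involved are admissible.

Every point of $F(Q)$ is within $(\sqrt d+1)s\le2ds$ of $Z$, so $\omega\gtrsim1$ on $F(Q)$. A combination of the $e_\gamma$ with a unit coefficient vector has modulus $\gtrsim1$ on some ball $\mathcal B(\theta',\rho)\subset Q$ with $\rho\simeq h$. The image of this ball under $F$ contains $\mathcal M\cap\mathcal B(F(\theta'),\rho)$. Thus the least eigenvalue of $M$ is $\gtrsim h^d$. For small $c_0$ we get $\|\hat M^{-1}\|\lesssim h^{-d}$.

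Let $x_Q=F(\theta_Q)$. For all $x\in\mathcal M$,

$$\|\Pi(x-c)-f_Q(\theta(x))\|\lesssim\|x-x_Q\|^\alpha.\tag{11}$$

Inside $\mathcal B(c,r_1)$ this is Taylor's theorem. Outside, the left side is bounded and $\|x-x_Q\|\ge r_1/2$.

Since $Z\subset\mathcal B(x_Q,Ch)$, the bounds (3) and (4) give $\int\omega\,(1+\|x-x_Q\|/h)^r\,d\mu\lesssim h^d$. As $k+\alpha\le r$, (10) and (11) imply $\|B-M\Delta\|\lesssim h^{d+\alpha}/s$. Consequently,

$$\|\hat M^{-1}\hat B-\Delta\|\le\|\hat M^{-1}\|\,\|\hat B-\hat M\Delta\|\lesssim h^\alpha/s.$$

So $g_Q-f_Q$ has coefficients $O(h^\alpha)$ in the basis $(e_\gamma)$, and the claim follows. ■

We now fix $h_0$ so small that both lemmas apply and $\Lambda:=h_0^{1-\alpha}\ge2^\alpha C_0$. Put

$$h_j=2^{-j}h_0,\qquad s_j=\max\{\Lambda h_j^\alpha,\ \min(h_j,1/m)\}\le h_j.$$

---

**Algorithm 1: Multi-resolution approximation from bits**

**Input:** The data $(A_i,\tau_i,y_i)_{i\le n}$, an accuracy $\delta$, and a confidence parameter $t$

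I. Compute charts by Lemma III.4. Let $J\ge0$ be minimal with $C_0h_J^\alpha\le\delta$.

II. For $j=0,\dots,J$, take a fresh batch of signals. For each chart and each dyadic cube $Q\subset Q_0$ of side $h_j$, compute $g_Q$ by (9). Use $s=s_j$, and let $g$ be the polynomial of the parent cube, with $g=0$ if $j=0$.

III. Output the union $\hat{\mathcal M}$ of the patches $\{c+\Phi^T\theta+g_Q(\theta):\theta\in Q\}$ of level $J$.

---

**Theorem III.6.** *There exist constants $c,C,\delta_0$ such that the following holds for all $m\ge1$ and $\mu\in\mathfrak P$. Let $\delta\le\delta_0$, $t\ge\log(1/\delta)$, $\beta\le1/8$ and $\sigma\le c\max\{\delta,\min(\delta^{1/\alpha},1/m)\}$. Set*

$$\Theta(\delta)=\min\big\{m\delta^{1+d/\alpha},\ m^2\delta^{2+d/\alpha},\ m^{d+1}\delta^{2+(2d-1)/\alpha}\big\}$$

*and suppose that*

$$n\ge C\Big(\frac t{\delta^{d/\alpha}}+\frac{D+t}{\Theta(\delta)}\Big).\tag{12}$$

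*Then Algorithm 1 runs in polynomial time, and $\operatorname{Haus}(\hat{\mathcal M},\mathcal M)\le\delta$ with probability at least $1-e^{-t}$.*

*Proof:* We have $h_J^\alpha\simeq\delta$. For small $c$, the noise condition implies both $\sigma\le1/C'$ and $\sigma\le s_j$ for $j\le J$.

Suppose that all estimates have the required accuracy. At level $0$, Lemma III.5 applies because $\|f\|\le h_0=s_0$ on $Q_0$. If it applies at level $j$, then the error at that level is at most $C_0h_j^\alpha\le s_{j+1}$, so it applies at level $j+1$. The sets $F(Q_0)$ cover $\mathcal M$, and we conclude that $\operatorname{Haus}(\hat{\mathcal M},\mathcal M)\le C_0h_J^\alpha\le\delta$.

There are $O(\delta^{-d/\alpha})$ estimates in total, and each batch is independent of the grids on which it is used. By a union bound it suffices to use confidence parameter $O(t)$ for each estimate. By (8) with $\epsilon=c_0h^\alpha/s$, the batch at a level with $(h,s)=(h_j,s_j)$ has size of order

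$$\begin{cases}D/(mh^{d+\alpha})+t/h^d&\text{if }s=\Lambda h^\alpha\ge1/m,\\ (D+t)/(m^2h^{d+2\alpha})&\text{if }s=1/m,\\ (D+t)/(m^{d+1}h^{2d+2\alpha-1})&\text{if }s=h<1/m.\end{cases}$$

These cases are exhaustive. In each of them the size is $O(th^{-d}+(D+t)/\Theta(h^\alpha))$. This bound grows geometrically in $j$, so (12) covers all the batches as well as step I. Finally, level $j$ uses $O(s_j^{-d})=O(n^\alpha)$ grid points, which gives the running time. ■

**Remark III.7.** *For $\alpha\ge2$ the output contains a GMRA of the kind assumed in [1], with constants depending on $d,\alpha,K,\lambda$. Let $c_Q$ be the point of a level-$j$ patch over $\theta_Q$, and let $P_Q$ be its affine tangent space there. There are $O(2^{jd})$ such centers, each within $O(4^{-j})$ of $\mathcal M$. By (11) and the coefficient bound in Lemma III.5,*

$$\operatorname{dist}(x,P_Q)\lesssim4^{-j}+\|x-c_Q\|^2\qquad\text{for all }x\in\mathcal M.$$

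We can now recover the signals themselves.

---

**Algorithm 2: Blind recovery**

**Input:** The data $(A_i,\tau_i,y_i)_{i\le n}$

I. Set $\delta=C_*\mathcal E$, with $\mathcal E$ from (2) and $C_*$ a large constant. If $\delta>\delta_0$, output $\hat x_i=0$ for all $i$.

II. Otherwise split the signals into two halves, and run Algorithm 1 on each with $t=\log(1/\delta)$. In every chart, evaluate the resulting patches on a grid in $Q_0$ of mesh $\delta$.

III. For each $i$, let $Z$ be the point set obtained from the half not containing $i$. Choose $z_i\in Z$ minimizing $d_H(\operatorname{sign}(A_iz+\tau_i),y_i)$, and output $\hat x_i=\mathbb P_{\mathcal B(0,1)}(z_i)$. If Algorithm 1 failed to return a nonempty set, output $0$.

---

**Theorem III.8.** *There exists a constant $C$ such that the following holds. Let $m\le D$, $\sigma\le1/m$, $\beta\le1/8$ and $\mu\in\mathfrak P$. Then Algorithm 2 runs in polynomial time, and for every $i\le n$,*

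$$\mathbb E\|\hat x_i-x_i\|\le C\min\Big\{1,\ \frac1m+\Big(\frac D{nm}\Big)^{\frac\alpha{\alpha+d}}\Big\}.$$

*Proof:* We may assume $\delta\le\delta_0<1$. Then $m\delta\ge C_*$, so $\Theta(\delta)=m\delta^{1+d/\alpha}$ and the noise condition of Theorem III.6 holds. Since $m\le D$, we have $t\le\log m\le D$ and $t\le1/\delta\le D/(m\delta)$. Hence the bracket in (12) is at most $3D/\Theta(\delta)\le3n/C_*$, and Theorem III.6 applies to each half. Its failure contributes at most $2\delta$ to the expected error.

On success, $Z\subset\mathcal B(0,2)$ is $\delta$-thin and $\operatorname{Haus}(Z,\mathcal M)\lesssim\delta$. Condition on $Z$ and on $x=x_i$. Let $z^*\in Z$ be nearest to $x$, and consider $z\in Z$ with $\rho=\|z-x\|\ge C\delta$. The difference between the Hamming losses of $z$ and $z^*$ is a sum of $m$ independent variables with values in $\{0,\pm1\}$. By (6), each has mean

$$(1-2\beta)\big(\pi(x,z)-\pi(x,z^*)\big)\gtrsim\rho.$$

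Each is nonzero with probability at most $\|z-z^*\|/(2\lambda)\lesssim\rho$. By Bernstein's inequality, $z$ is selected with probability at most $e^{-cm\rho}$. The conditional expected error is therefore at most

$$C\delta+\sum_{z\in Z}\|z-x\|e^{-cm\|z-x\|}\lesssim\delta,$$

where we used (3) and $m\delta\ge1$. ■

## IV. Lower Bounds

In this section $\sigma=\beta=0$, $D\ge d+3$, and $K$ exceeds a constant depending only on $d$ and $\alpha$. Estimators may use unlimited computation. Both lower bounds rest on one family of manifolds.

Fix a smooth convex body in $\mathcal B(0,1/2)\subset\mathbb R^{d+1}$ with a flat face whose relative interior contains a cube $R_0=[0,\ell]^d\times\{0\}$. Let $\mathcal M_0$ be its boundary and $\mu_0$ the normalized surface measure. Divide $R_0$ into $G\simeq h^{-d}$ cubes $Q$ with small side $h$ and centers $o_Q$. Set $\epsilon=h^\alpha$.

Let $\mathcal V$ be a maximal $\frac14$-separated set of unit vectors in $\mathbb R^{D-d-1}$. The balls of radius $1/2$ around its points cover the shell $3/4\le\|v\|\le5/4$. Comparing volumes gives $|\mathcal V|\ge2^{D-d-1}\ge4$.

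Let $\chi:\mathbb R^{d+1}\to[0,1]$ be smooth, equal to $1$ on $\mathcal B(0,1/4)$, and supported in $\mathcal B(0,1/3)$. For $v=(v_Q)\in\mathcal V^G$ put

$$f_v(p)=\epsilon\sum_Q\chi\Big(\frac{p-o_Q}h\Big)v_Q.$$

Let $\mu_v$ and $\mathcal M_v$ be the images of $\mu_0$ and $\mathcal M_0$ under $p\mapsto(p,f_v(p))$.

The bumps have disjoint supports, so $\|f_v\|_{C^\alpha}$ is bounded in terms of $d$ and $\alpha$, and $\|f_v'\|=O(h^{\alpha-1})$. The inversion argument of Lemma II.2 gives the smoothness condition. The mass condition holds because the map is bi-Lipschitz. Thus $\mu_v\in\mathfrak P$. Considering the point $(o_Q,\epsilon v_Q)$ for a cube with $v_Q\ne v'_Q$ shows that

$$\operatorname{Haus}(\mathcal M_v,\mathcal M_{v'})\ge\epsilon/4\qquad(v\ne v').\tag{13}$$

We draw $v$ uniformly and write $x_i=(p_i,f_v(p_i))$ with $p_i\sim\mu_0$. Split a measurement vector accordingly as $a=(a',a'')$. For fixed $p$, the variable $Y=\langle a',p\rangle+\tau$ has density at most $1/(2\lambda)$. The variable $\langle a'',f_v(p)\rangle$ is a centered Gaussian, independent of $(Y,v)$, with standard deviation at most $\epsilon$. Integrating the binary entropy over the values of $Y$ gives

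$$H(y\mid a,\tau)\le H(y\mid Y)\lesssim\epsilon\qquad\text{for each fixed }p.\tag{14}$$

This remains true if some of the $v_Q$ are fixed.

**Theorem IV.1.** *Under the assumptions of this section, let $m\le D$. Then all estimators $\hat x_1,\dots,\hat x_n$ satisfy*

$$\sup_{\mu\in\mathfrak P}\frac1n\sum_{i=1}^n\mathbb E\|\hat x_i-x_i\|\gtrsim\min\Big\{1,\ \frac1m+\Big(\frac D{nm}\Big)^{\frac\alpha{\alpha+d}}\Big\}.$$

*Proof:* First take $\mu=\mu_0$ and fix all random variables except $x_i$. The $m$ hyperplanes cut $R_0$ into at most $(m+1)^d$ cells, and $\hat x_i$ is constant on each. Balls of radius $c/m$ around its values cover at most half of $R_0$. Hence $\mathbb E\|\hat x_i-x_i\|\gtrsim1/m$.

Now take $\mu=\mu_v$. With probability $\gtrsim1$, the point $p_i$ lies in some $\mathcal B(o_Q,h/4)$. Then $x_i=(p_i,\epsilon v_Q)$, so an estimate with error below $\epsilon/8$ determines $v_Q$.

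Condition on $p_1,\dots,p_n$ and on all $v_{Q'}$ with $Q'\ne Q$. Let $n_Q$ be the number of base points in $Q$. Only these signals depend on $v_Q$, so by (14) the information about $v_Q$ in the data is $O(m\epsilon n_Q)$. Moreover, $\mathbb E(n_Q\mid p_i)\lesssim1+nh^d$. By Fano's inequality, $v_Q$ is misidentified with probability at least

$$\frac12-C\,\frac{m\epsilon(1+nh^d)}D.$$

Choose $h$ so that $\epsilon$ is of order $c'\min\{1,(D/nm)^{\alpha/(\alpha+d)}\}$, with $c'$ a small constant. Since $m\le D$, the last display is at least $1/4$. The error averaged over $v$ is therefore $\gtrsim\epsilon$ for every $i$. ■

The bound (14) reveals the base point $p$. This is wasteful when $\epsilon\ll1/m$, because the bits locate $p$ only to accuracy about $1/m$. The next lemma accounts for this.

**Lemma IV.2.** *Let $(A,\tau,y)$ be the data of one signal. Put $L=\log(1/\epsilon)$ and $s=\min(h,1/m)$. For small $h$,*

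$$I(v;y\mid A,\tau)\lesssim\min\{m\epsilon,\ L^4m^{d+1}s^{d-1}\epsilon^2\}.$$

*Proof:* The first bound follows from (14), since $p$ is independent of $v$. Let $\vartheta=C_2\epsilon\sqrt L$ with $C_2$ large. Since $\alpha>1$, we have $\vartheta\le h$ for small $h$. If $m\vartheta\ge1$, then $s=1/m$ and the first bound implies the second. So assume $m\vartheta<1$. The second bound is at least $\epsilon^{d+1}$, so terms of this order may be dropped.

*Step 1: truncation.* Let $[\cdot]$ denote clipping to $[-\vartheta,\vartheta]$. For $l\le m$ put

$$X_l(p)=\langle a_l',p\rangle+\tau_l+[\langle a_l'',f_v(p)\rangle],\qquad\tilde y_l=\operatorname{sign}X_l(p).$$

We have $\Pr(y_l\ne\tilde y_l)\le2\epsilon^{C_2^2/2}$ and $m\le1/\epsilon$. Hence $H(y\mid\tilde y)\le\epsilon^{d+1}$ for large $C_2$, and we may replace $y$ by $\tilde y$.

Divide $R_0$ into $m^d$ equal cubes $R$. We also reveal which of them, if any, contains $p$. Outcomes with $p\notin R_0$ carry no information about $v$. The other outcomes have probabilities

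$$\pi_v(R,y)=\mu_0\{p\in R:\tilde y(p)=y\}.$$

Write $\operatorname{Ent}(Z)=\mathbb EZ\log(Z/\mathbb EZ)$, and let $\operatorname{Ent}_Q$ act on $v_Q$ alone. As the $v_Q$ are independent, the chain rule bounds the information by the sum over $Q$ of the information about $v_Q$ given the others. This sum is

$$\mathbb E\sum_Q\sum_{R,y}\operatorname{Ent}_Q\pi_v(R,y).\tag{15}$$

Call $l$ *active* on $R$ if $|\langle a_l',p\rangle+\tau_l|\le3\vartheta$ for some $p\in R$. This does not depend on $v$ and has probability $O(1/m)$. So the number $U_R$ of active indices satisfies $\mathbb E4^{U_R}\lesssim1$. Inactive bits are constant on $R$ and independent of $v$. Thus at most $2^{U_R}$ patterns $y$ contribute for each $R$.

*Step 2: an entropy inequality.* Let $Z,Z'$ be independent copies of a $[0,1]$-valued variable, and let $\eta=\epsilon^{3d+2}$. We claim that

$$\operatorname{Ent}(Z)\lesssim L\,\mathbb E\frac{(Z-Z')_+^2}{Z+\eta}+L\eta.\tag{16}$$

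If $\mathbb EZ\le\eta$, then $\operatorname{Ent}(Z)\le\eta\log(1/\eta)$. Otherwise use $u\log u-u+1\lesssim L(\sqrt u-1)^2$ for $0\le u\le1/\eta$. Together with Jensen's inequality, this gives

$$\operatorname{Ent}(Z)\lesssim L\,\mathbb E(\sqrt Z-\sqrt{Z'})^2\le2L\,\mathbb E\frac{(Z-Z')_+^2}Z.$$

Distinguishing $Z\ge\eta$ from $Z<\eta$ proves (16).

Apply (16) to each term of (15), with $Z'$ obtained by resampling $v_Q$. The terms $L\eta$ contribute $O(Gm^dL\eta)=O(\epsilon^{d+1})$ in total.

*Step 3: changing one bump.* Resampling $v_Q$ changes $X_l$ only on $Q$, and by at most $2\vartheta$. Hence $(Z-Z')_+\le\sum_lw_{Q,l}$, where

$$w_{Q,l}=\mu_0\{p\in Q\cap R:\tilde y(p)=y,\ |X_l(p)|\le2\vartheta\}.$$

This vanishes for inactive $l$. Let $b_l$ consist of the first $d$ coordinates of $a_l$. The set above has diameter $O(s)$ and lies in a slab of width $6\vartheta/\|b_l\|$. Therefore

$$w_{Q,l}\le\bar w_l:=Cs^{d-1}\min\{1,\vartheta/\|b_l\|\},\qquad\mathbb E\bar w_l\lesssim s^{d-1}\vartheta L.$$

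Put $w_l(R,y)=\sum_Qw_{Q,l}$. By Cauchy–Schwarz, what remains of (15) is at most

$$CL\sum_R\sum_{l=1}^m\mathbb E\Big(U_R\,\bar w_l\sum_y\frac{w_l(R,y)}{\pi_v(R,y)+\eta}\Big).\tag{17}$$

*Step 4: averaging over one dither.* Fix $R$ and $l$, and condition on everything except $\tau_l$. Let $U'$ count the active indices other than $l$, so that $U_R\le1+U'$. Fix one of the at most $2^{U'}$ patterns of the other bits, and let $y_l=1$. Then $\pi_v(R,y)=F(\tau_l)$ for a nondecreasing $F:\mathbb R\to[0,1]$, and $w_l(R,y)\le F(\tau_l)-F(\tau_l-3\vartheta)$. Moreover,

$$\int\frac{F(t)-F(t-3\vartheta)}{F(t)+\eta}\,dt\le\int\log\frac{F(t)+\eta}{F(t-3\vartheta)+\eta}\,dt\le3\vartheta\log\Big(1+\frac1\eta\Big).$$

The case $y_l=-1$ is symmetric. Since $U'$ and $\bar w_l$ are independent, each expectation in (17) is at most

$$C\vartheta L\cdot\mathbb E\big[(1+U')2^{U'}\big]\cdot\mathbb E\bar w_l\lesssim s^{d-1}\vartheta^2L^2.$$

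There are $m^{d+1}$ pairs $(R,l)$, and $\vartheta^2\simeq\epsilon^2L$. This gives the second bound. ■

**Theorem IV.3.** *Under the assumptions of this section, there exist constants $c,\delta_0$ such that the following holds for all $m\ge1$ and $\delta\le\delta_0$. Suppose an estimator satisfies $\Pr(\operatorname{Haus}(\hat{\mathcal M},\mathcal M)\le\delta)\ge1/2$ for every $\mu\in\mathfrak P$. Then*

$$n\ge c\Big(\frac{\log(1/\delta)}{\delta^{d/\alpha}}+\frac D{m\delta^{1+d/\alpha}}+\frac D{\Theta(\delta)\log^4(1/\delta)}\Big).$$

*Proof:* Choose $h$ with $8\delta<\epsilon\lesssim\delta$. By (13), the estimator determines $v$ with probability at least $1/2$. Given $v$, the data of the $n$ signals are independent. Fano's inequality therefore gives

$$n\,I(v;y\mid A,\tau)\ge\tfrac12G\log|\mathcal V|-\log2\gtrsim Dh^{-d}.$$

Lemma IV.2 yields the last two terms.

For the first term, suppose that $n\le\frac14G\log G$. The number of cubes $Q$ containing no $p_i$ has mean at least $\sqrt G$ and variance at most its mean. For large $G$, some cube is therefore empty with probability at least $0.9$. The vector $v_Q$ of an empty cube is guessed correctly with probability at most $1/4$. The success probability is then below $1/2$, a contradiction. ■

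**Remark IV.4.** *Take $t=\log(1/\delta)$. Then Theorems III.6 and IV.3 match up to constants whenever $m\delta\ge1$. For $m\delta<1$ they differ by a factor $O(\log^5(1/\delta))$, uniformly in $m$ and $D$. We have not determined the exact logarithmic factor in that range.*
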